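# The Sharp Time Horizon of the Stochastic Adjoint Method for Stable SDEs on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long the stochastic adjoint method of Li et al. (2019) can be run at step size $h$ before its gradient becomes wrong. We treat terminal losses and smooth elliptic SDEs on the torus that satisfy a bracket condition and have a negative top Lyapunov exponent. The solver may be Euler–Maruyama or Milstein, provided its round-trip error is nondegenerate. There are two sharp thresholds, both explicit multiples of $\log(1/h)$. At the first, the backward solve loses the trajectory. The gradient nevertheless keeps converging until the second, which is always strictly later. At larger multiples of $\log(1/h)$ it diverges at a rate that we compute, although the true gradient stays bounded in probability. The second threshold depends on the Lyapunov spectrum of the inverse flow and cannot be read off from the spectrum of the model.

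## 1. Introduction

The stochastic adjoint method of Li et al. (2019) differentiates through an SDE without storing its trajectory. It replays the Brownian path, solves the SDE backward from the final state, and integrates the adjoint along this reconstruction. Its convergence theorem fixes the horizon $T$ and sends $h$ to zero. Since saving memory matters most on long horizons, we ask how fast $T$ may grow as $h\to0$.

A stable system is unstable in reverse, so the reconstruction should fail after a time of order $\log(1/h)$. This is the usual explanation for inaccurate adjoint gradients (Gholami et al., 2019). For stable, nondegenerate SDEs with periodic coefficients and a terminal loss, we show that it predicts the wrong threshold.

By the time the trajectory is lost, the adjoint has decayed to a positive power of $h$, so the loss does little harm. The reconstruction then becomes a typical trajectory of the *inverse* flow. That flow has its own contracting directions, and along them the adjoint grows back. The gradient fails only when this growth has undone the earlier decay, at

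$$T\sim\frac{p}{|\lambda_d|}\left(1+\frac{|\lambda_1|}{|\check\lambda_d|}\right)\log\frac1h .$$

Here $\lambda_1$ and $\lambda_d$ are the extreme Lyapunov exponents of the SDE, $\check\lambda_d$ is the lowest exponent of the inverse flow, and $h^p$ is the size of the solver's round-trip error.

The main difficulty is that the backward solve starts from a point that depends on all the noise it is about to use. Ergodic theorems for the inverse flow do not apply at such a point. Indeed, their conclusion fails at the exact final state. We handle this with a change of variables (Lemma E.1).

## 2. Background

### 2.1. The Stochastic Adjoint

On $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, consider

$$\mathrm dZ_t=b(Z_t,\theta)\,\mathrm dt+\sum_i\sigma_i(Z_t,\theta)\circ\mathrm dW^{(i)}_t, \tag{1}$$

with finitely many smooth coefficients and $Z_0$ independent of $W$. Viewed on $\mathbb R^d$, these coefficients lie in the class $C_b^{\infty,1}$ used by Li et al. We fix $\theta$ and suppress it. The loss is $\mathcal L(Z_T)$, where $\mathcal L$ is smooth on $\mathbb T^d$ and $\nabla\mathcal L\neq0$ almost everywhere. Gradients are row vectors, and $T$ and $1/h$ are positive integers.

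Let $\varphi_n$ be the flow of (1) over $[n-1,n]$ and let $\psi_n=\varphi_n^{-1}$. The map $\psi_n$ solves the backward SDE with coefficients $(-b,-\sigma_i)$ (Kunita, 2019, Theorem 3.7.1). With $J_{j,k}=\partial Z_k/\partial Z_j$, the exact gradient with respect to $(Z_0,\theta)$ is $(a_0,G)$, where

$$a_n=\nabla\mathcal L(Z_T)J_{n,T},\qquad G=\sum_{n=1}^Ta_n\,\partial_\theta\varphi_n(Z_{n-1}).$$

Group the solver steps in Algorithm 1 of Li et al. into unit intervals. The algorithm then reads

$$\begin{aligned}X_0&=Z_0,&X_n&=f_n(X_{n-1}),\\Y_T&=X_T,&Y_{n-1}&=g_n(Y_n),\\\hat a_T&=\nabla\mathcal L(X_T),&\hat a_{n-1}&=\hat a_nA_n(Y_n),\qquad \hat G=\sum_{n=1}^T\hat a_nC_n(Y_n).\end{aligned}$$

The smooth maps $(f_n,g_n,A_n,C_n)$ are computed by one fixed rule from the noise on $[n-1,n]$. We drop $n$ for a generic copy. The error is $\mathrm{Err}=|\hat a_0-a_0|+|\hat G-G|$.

### 2.2. Two Lyapunov Spectra

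We make three assumptions.

**(A1)** The vectors $\sigma_i(z)$ span $\mathbb R^d$ at every $z$.

Under (A1), both (1) and the SDE with coefficients $(-b,-\sigma_i)$ have unique smooth positive stationary densities, $\rho$ and $\check\rho$. Denote their Lyapunov exponents by $\lambda_1\ge\dots\ge\lambda_d$ and $\check\lambda_1\ge\dots\ge\check\lambda_d$.

**(A2)** Let $\mathfrak g$ be the span of the $\sigma_i$ and of all iterated Lie brackets of $b,\sigma_1,\sigma_2,\dots$ of length at least two. For $z\ne y$, the map $V\mapsto(V(z),V(y),DV(y))$ sends $\mathfrak g$ onto $\mathbb R^{2d+d^2}$.

**(A3)** $\lambda_1<0$.

Write $\alpha=-\lambda_1$, $\beta=-\lambda_d$ and $\mu=-\check\lambda_d$. Then $0<\alpha\le\beta$. Appendix B shows that $\mu>0$ and that the exact gradient is bounded in probability, uniformly in $T$.

## 3. Horizons of the Stochastic Adjoint

Let $e(z)=h^{-p}\,(g(f(z))-z)$, computed on $\mathbb R^d$. We say that a solver has *reversal order* $p>0$ if the following hold as $h\to0$.

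- **(S1)** The norms $\|f-\varphi\|_{C^2}$, $\|g-\psi\|_{C^2}$, $\|A-D\varphi\circ\psi\|_\infty$ and $\|C-\partial_\theta\varphi\circ\psi\|_\infty$ have expectation $O(\sqrt h)$.
- **(S2)** $\sup_z\mathbb E|e(z)|=O(1)$.
- **(S3)** $\lim_{\delta\to0}\limsup_{h\to0}\sup_{z,\,|u|=1,\,r\in\mathbb R}\mathbb P(|u\cdot e(z)-r|\le\delta)=0$.
- **(S4)** $\mathbb P(f(z)\in E)\le O(|E|^{1/2})+o(1)$, uniformly in $z$ and Borel $E\subseteq\mathbb T^d$.

Section 4 verifies these for standard solvers. Set $\ell=\log(1/h)$ and

$$c_{\rm rec}=\frac p\beta,\qquad c_{\rm grad}=\frac p\beta\Big(1+\frac\alpha\mu\Big),\qquad\gamma(c)=\begin{cases}p-(\beta-\alpha)c,&c\le c_{\rm rec},\\ \mu\,(c_{\rm grad}-c),&c\ge c_{\rm rec}.\end{cases}$$

Random $o(\cdot)$ terms are understood in probability.

**Theorem 3.1.** *Assume (A1)–(A3) and let the solver have reversal order $p$. Let $h\to0$ with $T/\ell\to c\in[0,\infty)$.*

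*(i) If $c<c_{\rm rec}$, then $\operatorname{dist}(Y_0,Z_0)=h^{p-\beta c+o(1)}$. If $c>c_{\rm rec}$, then*
$$\lim_{\delta\to0}\limsup_{h\to0}\mathbb P(\operatorname{dist}(Y_0,Z_0)\le\delta)=0.$$

*(ii) Uniformly in $0\le k\le T$,*
$$\log|\hat a_{T-k}|=-\alpha\min(k,c_{\rm rec}\ell)+\mu\,(k-c_{\rm rec}\ell)_++o(\ell).$$

*(iii) We have $\mathrm{Err}\le h^{\min(1/2,\gamma(c))+o(1)}$. If $c>c_{\rm rec}$, then also $\mathrm{Err}\ge h^{\gamma(c)+o(1)}$. In particular, in probability, $\mathrm{Err}\to0$ for $c<c_{\rm grad}$ and $\mathrm{Err}\to\infty$ for $c>c_{\rm grad}$.*

*(iv) Suppose also that $Z_0$ has a bounded density and that one parameter scales the noise, so that $\partial_{\theta_1}\sigma_i=\sigma_i$. For $c>c_{\rm grad}$, the parameter gradient itself satisfies $|\hat G-G|=h^{\gamma(c)+o(1)}$.*

The proof is in Appendix E. Applying (iii) along subsequences gives the following.

**Corollary 3.2.** *Assume (A1)–(A3) and reversal order $p$, and fix $\varepsilon>0$. The least $T$ with $\mathbb P(\mathrm{Err}>\varepsilon)>1/2$ is $(c_{\rm grad}+o(1))\log(1/h)$.*

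Thus, in the small-step limit, accuracy at all horizons up to $T$ takes $e^{(1+o(1))T/c_{\rm grad}}$ steps. Raising the reversal order changes only the constant in this exponent.

## 4. Reversal Order of Standard Solvers

Given a Brownian increment $w$, consider the step

$$S(z)=z+b(z)h+\sum_i\sigma_i(z)w_i+\frac12\sum_{i,j}(D\sigma_i\,\sigma_j)(z)\,q_{ij}.$$

Euler–Maruyama takes $q_{ij}=h\delta_{ij}$. Milstein without Lévy areas takes $q_{ij}=w_iw_j$. For additive noise the two coincide, and we count them as Milstein. The backward pass applies the same rule to the adjoint system. Its state step $\check S$ is $S$ with $(b,\sigma_i)$ negated.

The leading term of $\check S(S(z))-z$ is

$$P(z,h,w)=\begin{cases}\sum_{i,j}(D\sigma_i\,\sigma_j)(z)\,(h\delta_{ij}-w_iw_j)&\text{(Euler–Maruyama)},\\[2pt]-h\sum_i(Db\,\sigma_i+D\sigma_i\,b)(z)\,w_i&\text{(Milstein)}.\end{cases}$$

Let $\Sigma(z)$ be the covariance of $P(z,1,\xi)$ for standard Gaussian $\xi$.

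**Proposition 4.1.** *Assume (A1), and suppose that $\Sigma(z)$ is nonsingular for almost every $z$. Then Euler–Maruyama has reversal order $1/2$ and Milstein has reversal order $1$.*

The proof is in Appendix F.

## 5. Examples

**Example 1.** On the circle, take

$$\mathrm dZ=-\sin Z\,(1+\kappa\cos Z)\,\mathrm dt+\nu\,\mathrm dW,\qquad|\kappa|<1,\ \nu>0.$$

The space $\mathfrak g$ contains the constants and all derivatives of $b$. It therefore contains $1,\sin,\cos$, which gives (A2). Since $\Sigma=\nu^2(b')^2$, we have $p=1$. Moreover $\rho'=2b\rho/\nu^2$ and $\check\rho\propto1/\rho$, so

$$\alpha=\beta=-\int b'\rho=\frac2{\nu^2}\int b^2\rho>0,\qquad\mu=\int b'\check\rho .$$

For $\kappa=0$, both equal the Bessel ratio $I_1(2/\nu^2)/I_0(2/\nu^2)$. *The gradient then survives exactly twice as long as the trajectory, to leading order.*

As $\nu\to0$, the two densities concentrate at $0$ and $\pi$. Hence $\alpha\to1+\kappa$, $\mu\to1-\kappa$ and $c_{\rm grad}/c_{\rm rec}\to2/(1-\kappa)$. This ratio can be arbitrarily large or arbitrarily close to one. After rescaling time, we obtain SDEs with the same Lyapunov exponent whose gradient horizons differ by an arbitrarily large factor.

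**Example 2.** The hypotheses can be met in every dimension. Take $b_j(z)=-\sin z_j$ and the noise fields $\nu\mathbf e_j$, $\nu\mathbf e_j\sin z_k$, $\nu\mathbf e_j\cos z_k$ for $j,k\le d$.

Combinations of the functions $1$, $\sin(x_k-y_k)$ and $\sum_k(1-\cos(x_k-y_k))$ can match any value and gradient at $y$ and any value at $z\ne y$. This gives (A2). The cross terms between constant and trigonometric fields make the Euler–Maruyama covariance $\Sigma$ nonsingular.

Finally, $\rho\propto\exp\big(2\sum_j\cos z_j/((d+1)\nu^2)\big)$. Itô's formula for the log-norm of a tangent vector gives $\lambda_1\le\int\max_j(-\cos z_j)\,\rho+O(\nu^2)$, which is negative for small $\nu$.

## Appendix A. Comparison of Regimes

The table summarizes Theorem 3.1 for $T\sim c\log(1/h)$.

| Horizon | Reconstruction | Gradient error |
|---|---|---|
| $c<c_{\rm rec}$ (includes fixed $T$) | converges | tends to $0$ |
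| $c_{\rm rec}<c<c_{\rm grad}$ | error of order one | tends to $0$ |
| $c>c_{\rm grad}$ | error of order one | $h^{-\mu(c-c_{\rm grad})+o(1)}$ |

## Appendix B. Additional Background

**Notation.** Lebesgue measure on $\mathbb T^d$ has mass one. We lift points to $\mathbb R^d$ when subtracting them. In estimates, $C$ is a constant. We write $U\lesssim V$ if, for every $\eta>0$, the inequality $U\le e^{\eta\ell}V$ holds with probability tending to one, *simultaneously for all time indices involved*. We write $U\approx V$ if this holds in both directions.

By Markov's inequality, $O(\ell)$ variables with bounded first moments are all $\lesssim1$. The sup norms of the derivatives of $\varphi$ and $\psi$, including parameter derivatives, have all moments (Kunita, 2019, Chapter 3). So these norms are $\lesssim1$, and the errors in (S1) are $\lesssim\sqrt h$.

### B.1. Densities

By (A1), the density of $Z_t$ is bounded uniformly over $t\ge1/2$ and initial laws. In particular, it is at most $C\rho$.

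We use Hörmander's theorem in the following form: a nonexploding smooth SDE satisfying the parabolic bracket condition has a transition density that is jointly continuous in its two space variables (Ichihara and Kunita, 1974). Lifting vector fields preserves brackets, so (A2) has two consequences.

- **(D1)** The pair $(\varphi(z),D\varphi(z))$ has a density.
- **(D2)** For a unit row vector $v$, let $v'$ be the direction of $vD\psi(y)^{-1}$. For each $\delta>0$, the laws of $(\psi(z),\psi(y),v')$ are uniformly absolutely continuous over $\operatorname{dist}(z,y)\ge\delta$ and $|v|=1$.

The uniformity in (D2) follows from Scheffé's lemma and compactness. For $d=1$, the sphere carries counting measure.

### B.2. Growth Rates

**Lemma B.1.** *Almost surely, as $N\to\infty$ and uniformly in $0\le j\le k\le N$,*
$$\log\|J_{j,k}\|=-\alpha(k-j)+o(N),\qquad\log\|J_{j,k}^{-1}\|=\beta(k-j)+o(N).$$

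*Proof.* Since $Z_1$ has density at most $C\rho$, we may assume stationarity. Given $\eta>0$, choose $K$ with $\mathbb E\log\|J_{0,K}\|\le(-\alpha+\eta)K$. Cut time into blocks of length $K$. By the ergodic theorem, all partial sums of the block log-norms up to time $N$ are within $o(N)$ of their means. Incomplete blocks contribute $o(N)$. This proves the upper bound.

The lower bound follows from $\|J_{0,N}\|\le\|J_{0,j}\|\|J_{j,k}\|\|J_{k,N}\|$ and $\log\|J_{0,N}\|=-\alpha N+o(N)$. The same argument applies to the inverses. ∎

In the two-sided stationary version, $\|J_{-k,0}\|$ also decays exponentially. The series for $G$, indexed backward from $T$, therefore converges absolutely. With the density bound on $Z_1$, this shows that $(a_0,G)$ is tight uniformly in $T$.

**Lemma B.2.** *Suppose that $\|M_k\cdots M_{j+1}\|\lesssim e^{\lambda(k-j)}$ for $0\le j\le k\le T$, and that $\|M'_n-M_n\|\lesssim h^s$ for some $s>0$. Then the corresponding products of the $M'_n$ differ from those of the $M_n$ by $\lesssim h^se^{\lambda(k-j)}$. The same holds for products in the opposite order.*

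*Proof.* Expand the product. The terms containing $i$ perturbations have total norm at most $e^{\eta\ell}e^{\lambda(k-j)}(CTe^{2\eta\ell}h^s)^i$. Take $\eta$ small and sum over $i\ge1$. ∎

**Lemma B.3.** $\mu>0$.

*Proof.* We use the entropy argument of Baxendale (1989). By stationarity,
$$\sum_i\check\lambda_i=\mathbb E\int\check\rho(y)\log\frac{\check\rho(\psi(y))\det D\psi(y)}{\check\rho(y)}\,\mathrm dy .$$
The numerator is a probability density, so the sum is negative unless $\psi$ preserves $\check\rho$ almost surely. In that case $\det J_{0,n}$ is bounded above and below, contradicting (A3). ∎

## Appendix C. Related Work

**Accuracy of continuous adjoints.** Li et al. (2019, Theorem C.2) prove convergence at fixed $T$, assuming locally uniform convergence of the backward solver. For ODEs, Gholami et al. (2019) discuss instability of the reverse solve, and Zhuang et al. (2020) analyze the mismatch between the two passes. Leburu et al. (2026) review the stochastic case. In molecular dynamics, Greener (2024) resets the reverse simulation from snapshots to stop it drifting. We know of no earlier sharp horizon for the gradient, or proof that it exceeds the reconstruction horizon.

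**Reversible solvers.** The solvers of Kidger et al. (2021) and McCallum and Foster (2024) invert their own steps algebraically. They have no round-trip error in exact arithmetic and fall outside our theorem.

**Random dynamical systems.** Lemma B.1 is standard multiplicative ergodic theory (Arnold, 1998). Step 3 below adapts the local stable manifold estimate (Carverhill, 1985). Attracting and repelling invariant measures on the circle are studied by Crauel (2002). Profiles that decay and then grow occur for random matrix products in Gorodetski and Kleptsyn (2021). The Jacobian weight in Lemma E.1 is related to the time reversal of diffusions (Pardoux, 1986). Freezing coefficients on a short final interval, as in Appendix F, is a device of Fournier and Printems (2010).

## Appendix D. Discussion

The divergence comes from continuing the backward solve too long. Suppose that $c>c_{\rm rec}$, that one stops after $\lfloor c_{\rm rec}\ell\rfloor$ time units, and that all remaining contributions, including $\hat a_0$, are set to zero. The estimates of Step 5 below then give error at most $h^{\min(1/2,\,p\alpha/\beta)+o(1)}$ for every such finite $c$. By Theorem 3.1(ii), this stopping point is, to leading order, where the computed adjoint is smallest.

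We have not treated $\lambda_1\ge0$, adaptive steps, running losses, or horizons with $T/\ell\to\infty$. Compactness also matters: on $\mathbb R^d$, the inverse flow may escape to infinity and have no stationary law.

## Appendix E. Proof of Theorem 3.1

Start the forward flow from a uniform point and condition it to end at $z$. This weights the noise by the Jacobian of the inverse flow at $z$. Under that weight, the backward orbit of $z$ is atypical. The next lemma shows that orbits starting away from $z$ remain typical.

**Lemma E.1.** *Let $\Psi_K$ be a composition of $K$ independent copies of $\psi$, and let $\Lambda_K(y,v)=\log|vD\Psi_K(y)^{-1}|$. For all $\delta,\eta>0$,*
$$\lim_{K\to\infty}\ \sup_{\operatorname{dist}(z,y)\ge\delta,\ |v|=1}\mathbb E\big[\det D\Psi_K(z)\,\mathbf 1\{|\Lambda_K(y,v)-\mu K|>\eta K\}\big]=0 .$$

*Proof.* Define
$$u_K(z,y,v)=\mathbb E\big[\det D\Psi_{K-1}(z)\,\mathbf 1\{|\Lambda_{K-1}(y,v)-\mu K|>\eta K/2\}\big].$$
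The function $\mathbb E\det D\Psi_{K-1}$ is the density of $Z_{K-1}$ for uniform $Z_0$. Hence $u_K\le C$.

Every realization satisfies $\int\det D\Psi_{K-1}(z)\,\mathrm dz=1$, so
$$\int u_K(z,y,v)\,\mathrm dz=\mathbb P\big(|\Lambda_{K-1}(y,v)-\mu K|>\eta K/2\big).$$
The inverse-transpose cocycle has top exponent $\mu$. By Oseledets' theorem, for almost every $y$ and noise path, all vectors outside a proper subspace grow at this rate. The right side therefore tends to zero for almost every $(y,v)$, and $u_K\to0$ in $L^1$.

Now condition on the first map $\psi$ applied in $\Psi_K$. The expectation in the lemma is at most
$$\mathbb E\big[\det D\psi(z)\,u_K(\psi(z),\psi(y),v')\big]+C\,\mathbb E\big[\det D\psi(z)\,\mathbf 1\{|\Lambda_1(y,v)|>\eta K/2\}\big].$$
Apply Cauchy–Schwarz to both terms. The first tends to zero uniformly by (D2), since $u_K$ is bounded and tends to zero in measure. The second does so by the moment bounds. ∎

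We turn to the theorem. Fix a small $s\in(0,\min(p,1/4))$ and put
$$\tau=\min\{T,\lfloor(p-s)\ell/\beta\rfloor\},\qquad m=T-\tau .$$
If $c<c_{\rm rec}$, take $s$ small enough that $m=0$ for small $h$.

**Step 1: growth of the reconstruction error.** We have
$$X_n-Z_n=M'_n(X_{n-1}-Z_{n-1})+(f_n-\varphi_n)(X_{n-1}),$$
where $M_n'$ is the average of $D\varphi_n$ over the segment from $Z_{n-1}$ to $X_{n-1}$. As long as the errors stay below $h^{1/4}$, Lemmas B.1 and B.2 apply to these matrices and bound the next error by $\lesssim\sqrt h$. By induction,
$$|X_n-Z_n|\lesssim\sqrt h. \tag{2}$$

Let $\Delta_n=Y_n-X_n$ and $e_n=h^{-p}(g_n(X_n)-X_{n-1})$. By (S2) and independence, $|e_n|\lesssim1$. Also $\Delta_T=0$ and
$$\Delta_{n-1}=g_n(X_n+\Delta_n)-g_n(X_n)+h^pe_n .$$
As long as $|\Delta_n|\le h^{s/2}$, the averaged derivative of $g_n$ is within $\lesssim h^{s/2}$ of $J_{n-1,n}^{-1}$. The same induction gives
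$$|\Delta_{T-k}|\lesssim h^pe^{\beta k}\le h^s\qquad(k\le\tau). \tag{3}$$

For a lower bound, linearize with $B_n=Dg_n(X_n)$:
$$\Delta_m=h^p\sum_{n=m+1}^TB_{m+1}\cdots B_{n-1}e_n+\mathrm{Rem},$$
$$|\mathrm{Rem}|\lesssim\sum_{n>m}e^{\beta(n-m)}\big(h^pe^{\beta(T-n)}\big)^2\lesssim(h^pe^{\beta\tau})^2 .$$
Everything in the first sum except $e_T$ is known at time $T-1$. The matrix $\Pi=B_{m+1}\cdots B_{T-1}$ has norm $\approx e^{\beta\tau}$ by Lemmas B.1 and B.2. Project the linear part onto the top left singular vector of $\Pi$. The result is $h^p\|\Pi\|(u\cdot e_T-r)$, with $r$ and the unit vector $u$ known at time $T-1$. Hence (S3) yields
$$|\Delta_m|\approx h^pe^{\beta\tau}. \tag{4}$$
This proves the first claim in (i).

**Step 2: the adjoint before the trajectory is lost.** For $n\ge\max(m,1)$, the matrices $A_n(Y_n)$ and $C_n(Y_n)$ are within $\lesssim\sqrt h+|\Delta_n|$ of $J_{n-1,n}$ and $\partial_\theta\varphi_n(Z_{n-1})$, respectively. Lemma B.2, (3) and telescoping give
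$$|\hat a_{T-k}-a_{T-k}|\lesssim e^{-\alpha k}\big(\sqrt h+h^pe^{\beta k}\big)\qquad(k\le\tau). \tag{5}$$

Let $u$ be the top left singular vector of $J_{m,T-1}$. Then
$$|a_m|\ge\|J_{m,T-1}\|\,\big|\nabla\mathcal L(\varphi_T(z))D\varphi_T(z)u\big|,\qquad z=Z_{T-1}.$$
The pair $(z,u)$ is independent of $\varphi_T$. For fixed $(z,u)$, the last factor is almost surely nonzero by (D1). By continuity and compactness, it is bounded away from zero in probability, uniformly in $(z,u)$. So $|a_m|\approx e^{-\alpha\tau}$.

Since $a_m=a_{T-k}J_{m,T-k}$, Lemma B.1 and (5) now give
$$|\hat a_{T-k}|\approx|a_{T-k}|\approx e^{-\alpha k}\qquad(k\le\tau). \tag{6}$$

**Step 3: the two trajectories separate.** In Steps 3 and 4, assume $c>c_{\rm rec}$. Set $m'=m-\lceil3s\ell/\alpha\rceil$, which is positive for small $s$ and $h$. We claim that
$$\lim_{\delta\to0}\limsup_{h\to0}\max_{0\le n\le m'}\mathbb P(\operatorname{dist}(Y_n,Z_n)\le\delta)=0. \tag{7}$$

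Let $R_n\ge1$ be the least constant such that
$$\|J_{j,k}\|\le R_ne^{-\alpha(k-j)+\alpha(k-n)/10}\quad(n\le j\le k),\qquad\|D^2\varphi_j\|_\infty\le R_ne^{\alpha(j-n)/10}\quad(j>n).$$
It is finite by Lemma B.1 and Borel–Cantelli. The family $(R_n)$ is tight, because $Z_n$ has density at most $C\rho$ for $n\ge1$.

Read forward in time, $Y$ nearly follows the exact flow: (S1) gives $\varepsilon_j:=|Y_j-\varphi_j(Y_{j-1})|\lesssim\sqrt h$. Suppose $\operatorname{dist}(Y_n,Z_n)\le\delta$. Translate the lift of $Y$ so that $d_k=|Y_k-Z_k|$ satisfies $d_n\le\delta$. Variation of constants gives
$$d_k\le\|J_{n,k}\|\delta+\sum_{j=n+1}^k\|J_{j,k}\|\big(\|D^2\varphi_j\|_\infty d_{j-1}^2+\varepsilon_j\big).$$

We show by induction that
$$d_k\le2R_n\delta e^{-\alpha(k-n)/2}+h^{1/3}.$$
The induction hypothesis gives $d_{j-1}^2\le8R_n^2\delta^2e^{-\alpha(j-1-n)}+2h^{2/3}$. The first part contributes at most $CR_n^4\delta^2e^{-\alpha(k-n)/2}$ to the sum, with $C\ge1$. The second part and the $\varepsilon_j$ contribute $\lesssim\sqrt h$. So the induction closes when $CR_n^3\delta\le1$, outside an event of probability $o(1)$ that does not depend on $n$.

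At $k=m$ we obtain $\operatorname{dist}(Y_m,Z_m)\le2h^{3s/2}+h^{1/3}$. But (2) and (4) show that this distance is $\approx h^s$. The probability in (7) is therefore at most $\mathbb P(CR_n^3\delta>1)+o(1)$, which proves the claim.

Taking $n=0$ completes (i). By (2), the claim also holds with $X_n$ in place of $Z_n$.

**Step 4: the adjoint grows at rate $\mu$.** Let $\zeta_n=\log(|\hat a_{n-K}|/|\hat a_n|)$. We claim that, for every $\eta>0$ and all sufficiently large fixed $K$,
$$\limsup_{h\to0}\max_{K<n\le m'}\mathbb P(|\zeta_n-\mu K|>2\eta K)\le2\eta. \tag{8}$$

Use (7) to choose $\delta$ such that $\mathbb P(\operatorname{dist}(X_n,Y_n)<\delta)\le\eta+o(1)$ for all these $n$. Condition on the noise after time $n$. Then
$$Y_n=y(X_n),\qquad \hat a_n/|\hat a_n|=v(X_n)$$
for deterministic measurable functions $y$ and $v$. We define $v$ arbitrarily where the adjoint vanishes, an event of probability $o(1)$. No regularity of $y$ or $v$ is needed.

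Let $F=f_n\circ\dots\circ f_{n-K+1}$ and $\Psi_K=\psi_{n-K+1}\circ\dots\circ\psi_n$. Define the random set
$$E=\{z:\operatorname{dist}(z,y(z))\ge\delta,\ |\Lambda_K(y(z),v(z))-\mu K|>\eta K\}.$$
Since (S1) is uniform in space, $\zeta_n-\Lambda_K(y(X_n),v(X_n))\to0$ in probability. It suffices to bound $\mathbb P(X_n\in E)$.

The point $X_{n-K}$ is independent of $(F,E)$. By (S4) and Jensen's inequality,
$$\mathbb P(X_n\in E)\le C\big(\mathbb E|F^{-1}(E)|\big)^{1/2}+o(1).$$
By (S1), $F$ is a diffeomorphism with probability tending to one, and $\det DF^{-1}-\det D\Psi_K\to0$ uniformly in space, in probability. Both determinants are probability densities, so
$$\mathbb E|F^{-1}(E)|\le\int\mathbb E\big[\det D\Psi_K(z)\,\mathbf 1\{z\in E\}\big]\,\mathrm dz+o(1).$$
These $o(1)$ terms are uniform in $n$ and in the functions $y,v$. For each fixed $z$, the pair $(y(z),v(z))$ is deterministic. Lemma E.1 therefore makes the integrand uniformly small for large $K$. This proves (8).

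To sum over blocks, let $\mathcal G$ be the event that
$$\|A_j^{\pm1}\|_\infty\le N_j:=2\max(\|D\varphi_j\|_\infty,\|D\psi_j\|_\infty)\quad\text{for all }j\le T.$$
Its probability tends to one by (S1). On $\mathcal G$, each unit step changes $\log|\hat a|$ by at most $\log N_j$. These bounds are i.i.d. and square integrable. For $\eta<1$, (8) and Cauchy–Schwarz give
$$\mathbb E\big[|\zeta_n-\mu K|\mathbf 1_{\mathcal G}\big]\le CK\sqrt\eta$$
for small $h$, with $C$ independent of $K$ and $\eta$.

Sum over $n=m',m'-K,\dots$ and apply Markov's inequality. Incomplete blocks contribute $o(\ell)$. As $\eta$ is arbitrary,
$$\max_{0\le n\le m'}\Big|\log\frac{|\hat a_n|}{|\hat a_{m'}|}-\mu(m'-n)\Big|=o(\ell). \tag{9}$$

**Step 5: parts (ii) and (iii).** The interval $[m',m]$ has length $O(s\ell)$. By the law of large numbers for $\log N_j$, the quantity $\log|\hat a|$ varies by at most $Cs\ell$ on it, with probability tending to one. Combine this with (6) and (9), and let $s\to0$. This proves (ii) for $c>c_{\rm rec}$. For $c=c_{\rm rec}$, apply the same bound to $[0,m]$. For $c<c_{\rm rec}$, (6) suffices.

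By Step 2, the terms of $\hat G-G$ with $n>m$ total
$$\lesssim\sqrt h+h^pe^{(\beta-\alpha)\tau}\lesssim\sqrt h+h^{\gamma(c)}.$$
If $c<c_{\rm rec}$, there are no other terms, and (5) bounds $|\hat a_0-a_0|$.

If $c\ge c_{\rm rec}$, then (ii) and Lemma B.1 give $|\hat a_n|+|a_n|\lesssim h^{\gamma(c)-Cs}$ for all $n\le m$. Here we used the identity $\gamma(c)=\alpha c_{\rm rec}-\mu(c-c_{\rm rec})$. Summing and letting $s\to0$ proves the upper bound in (iii).

For $c>c_{\rm rec}$ we have $|\hat a_0|\approx h^{\gamma(c)}$, while $|a_0|\lesssim h^{\alpha c}$ and $\alpha c>\gamma(c)$. This proves the lower bound.

**Step 6: part (iv).** Given the noise after time $1$, the quantities $Y_1$, $\hat a_1$ and $\sum_{n\ge2}\hat a_nC_n(Y_n)$ are functions of $X_1$. Repeat the change of variables of Step 4 with $K=1$, using the bounded density of $Z_0$. With Cauchy–Schwarz, this gives
$$\mathbb P(|\hat G|\le\delta|\hat a_1|)\le C\sup_{y,\,|v|=1,\,r}\mathbb P\big(|v\,\partial_{\theta_1}\varphi(\psi(y))-r|\le2\delta\big)^{1/2}+o(1).$$

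The variable $v\,\partial_{\theta_1}\varphi(\psi(y))$ is the terminal value $\Gamma_1$ of the parameter adjoint, in the adjoint SDE started from the deterministic point $(y,v)$. Write $(y_t,v_t,\Gamma_t)$ for this solution in reversed time. Since $\partial_{\theta_1}\sigma_i=\sigma_i$,
$$\Gamma_1=\Gamma_{1-t}+\sqrt t\sum_iv_{1-t}\sigma_i(y_{1-t})\,\xi_i+O_{L^2}(t),$$
where $\xi$ is standard Gaussian and independent of the solution up to $1-t$.

By (A1), the Gaussian term has conditional variance at least $t|v_{1-t}|^2/C$. Also, $1/|v_{1-t}|$ has uniformly bounded moments. Hence $\mathbb P(|\Gamma_1-r|\le t^{3/4})\to0$ as $t\to0$, uniformly in $y,v,r$.

It follows that $|\hat G|\gtrsim|\hat a_1|\approx h^{\gamma(c)}$. Since $|G|\lesssim1$ and $\gamma(c)<0$, this and (iii) prove (iv). ∎

## Appendix F. Proof of Proposition 4.1

**Verifying (S1).** Each scheme is the Euler step for the Itô form of its equation, plus at most a centered term of size $O(h)$. Differentiate the iterates up to three times in the starting point. The derivatives satisfy triangular linear recursions whose coefficients are bounded smooth functions times polynomials in $(h,w)$. The numerical adjoint has the same structure.

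Apply the Burkholder and Gronwall inequalities successively in the order of the derivative. For every $r<\infty$, they give bounded $L^r$ norms and $L^r$ error $O(\sqrt h)$, uniformly in the starting point and over times in $[0,1]$.

Integrate over the starting point and use the Sobolev embedding $W^{3,r}(\mathbb T^d)\subset C^2(\mathbb T^d)$ for $r>d$. This gives (S1) in every $L^r$, also for solves over part of the unit interval. The limit of the numerical adjoint is identified by Lemma C.1 of Li et al., with the parameters appended to the state.

**Verifying (S2).** Give $w$ weight one and $h$ weight two. The terms of weight one in $\check S(S(z))-z$ cancel, and those of weight two sum to $\sum_{i,j}D\sigma_i\sigma_j(q_{ij}-w_iw_j)$.

For Milstein this sum vanishes too. With $V=\sum_i\sigma_iw_i$ and $Q=\frac12DV\,V$, its terms of weight three are
$$-DV(bh+Q)-\tfrac12D^2V(V,V)-h\,Db\,V+DQ\,V=-h(DV\,b+Db\,V).$$
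In both cases, writing $w=\sqrt h\,\xi$,
$$\check S(S(z))-z=h^{p+1/2}P(z,1,\xi)+O_{L^r}(h^{p+1}),\qquad\mathbb EP(z,1,\xi)=0.$$

Let $x_k=S_k\circ\dots\circ S_1(z)$ and $U_k=\check S_1\circ\dots\circ\check S_k$. Both depend only on the first $k$ increments. The sequence $U_k(x_k)$ runs from $z$ to $g(f(z))$, and
$$U_{k+1}(x_{k+1})=U_k(\check S_{k+1}(S_{k+1}(x_k))).$$
Taylor expansion and the $C^2$ bounds give
$$e(z)=\sum_{k<1/h}\Big(\sqrt h\,H_k(\xi_{k+1})+O_{L^2}(h)\Big),\qquad H_k(\xi)=DU_k(x_k)P(x_k,1,\xi). \tag{10}$$
The leading terms are martingale differences, which proves (S2).

**Verifying (S3).** Fix $t<1/4$ and let $k_0=\lfloor(1-t)/h\rfloor$. By the bounds proved for (S1), $DU_k(x_k)$ is within $O(\sqrt h)$ of the inverse Jacobian of the exact flow at time $kh$, in every $L^r$. Hence the coefficients of $H_k-H_{k_0}$ are $O_{L^2}(\sqrt t)$ for $k\ge k_0$ and $h\le t$. Martingale orthogonality in (10) gives
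$$e(z)=e^0+\sqrt h\sum_{k\ge k_0}H_{k_0}(\xi_{k+1})+O_{L^2}(t),$$
where $e^0$ depends only on the first $k_0$ increments.

Given those increments, the summands are i.i.d. Gaussian polynomials of degree at most two. For every $\eta>0$ there is $v_0>0$, independent of $z$ and $t$, such that their covariance is at least $v_0I$ with probability at least $1-\eta-o(1)$. This uses the moment bounds on the Jacobian, the bounded density of $Z_{1-t}$, and the continuity and almost-everywhere nonsingularity of $\Sigma$.

Standardized third absolute moments of such polynomials are bounded by a constant. The Berry–Esseen and Chebyshev inequalities therefore give, uniformly in $z,u,r$,
$$\mathbb P(|u\cdot e(z)-r|\le t^{3/4})\le\eta+Ct^{1/4}v_0^{-1/2}+Ct^{1/2}+o(1).$$
Let $h\to0$, then $t\to0$, then $\eta\to0$.

**Verifying (S4).** For bounded drift and a bounded, uniformly elliptic, Hölder diffusion matrix, the Euler density at time one has a Gaussian upper bound uniformly in $h$ (Lemaire and Menozzi, 2010). Its projection to the torus is thus bounded, which proves (S4) for Euler–Maruyama.

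By (A1), a Milstein step from $x$ is an Euler step driven by $\xi'=\xi+\sqrt h\,R(x,\xi)$, where $R$ is quadratic in $\xi$ with bounded coefficients. Kill the chain if some $|\xi|$ exceeds $h^{-1/10}$. This has probability $o(1)$.

On the remaining ball, $\xi\mapsto\xi'$ is injective and its image contains the ball of half the radius. On the image, the density of $\xi'$ relative to the standard Gaussian is $1+O(\sqrt h(1+|\xi'|^3))$. This density has mass at most one, so its second moment is at most $1+Ch$.

Over $1/h$ steps, the killed Milstein chain therefore has a density relative to the Euler chain with second moment at most $e^C$. Cauchy–Schwarz gives (S4). ∎
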